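\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\mathrm{d}}
\newcommand{\hy}{\hat y}
\newcommand{\hrho}{\hat\rho}
\newcommand{\hnu}{\hat\nu}
\newcommand{\ot}{\bar\theta}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Eg}{\mathcal{E}_{\rm grad}}
\newcommand{\Es}{\mathcal{E}_{\rm samp}}
\newcommand{\Ed}{\mathcal{E}_{\rm disc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Mean Field Limit\\ for Two-Layer Neural Networks}
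\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a wide two-layer network is trained by stochastic gradient descent (SGD), the distribution of
its neurons approximately follows a nonlinear partial differential equation (PDE). Mei, Montanari and
Nguyen proved this with explicit high-probability bounds, by controlling the trajectory of every
neuron. Is such detailed control necessary? Does noisy SGD require a separate argument?

We give a proof that needs neither. It measures the distance between two distributions of neurons
through the predictors they define, and compares SGD with independent particles in discrete time.
The theorem then follows from one Gronwall inequality and three short estimates. The assumptions are
no stronger than the original ones, and the bound is sharper. For noiseless SGD with $N$ neurons,
$D$ parameters per neuron and step size $\eps$, the error on a bounded time interval is
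$O(N^{-1/2}+\sqrt{\eps D})$, with no logarithmic factors.
\end{abstract}

\tableofcontents

\section{Introduction}

Much of what is known about the training of wide two-layer networks is obtained by replacing the
neurons with a continuum. This paper concerns the theorem that justifies the replacement.

Let $(x_k,y_k)_{k\ge0}$ be i.i.d.\ examples with law $\prob$ on $\reals^d\times\reals$, and let
$\sigma_*:\reals^d\times\reals^D\to\reals$ be an activation function. A probability measure $\rho$
on $\reals^D$ defines a predictor and a risk,
\[
\hy(x;\rho)=\int\sigma_*(x;\theta)\,\rho(\de\theta),\qquad
R(\rho)=\E\big\{(y-\hy(x;\rho))^2\big\}.
\]
A network with parameters $\theta^k=(\theta_1^k,\dots,\theta_N^k)$ corresponds to
$\hrho_k=N^{-1}\sum_{i}\delta_{\theta_i^k}$, and its risk is $R_N(\theta^k)=R(\hrho_k)$.
We draw $(\theta_i^0)_{i\le N}$ i.i.d.\ from $\rho_0$ and train by one-pass SGD:
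\begin{equation}\label{eq:SGD}
\theta_i^{k+1}=(1-2\lambda s_k)\,\theta_i^k
+2s_k\big(y_k-\hy(x_k;\hrho_k)\big)\nabla_\theta\sigma_*(x_k;\theta_i^k)
+\sqrt{2\kappa s_k}\;g_i^k .
\end{equation}
The step size is $s_k=\eps\,\xi(k\eps)$, and the $g_i^k$ are i.i.d.\ $\normal(0,I_D)$. The
initialization, the data and the noise are independent. Plain SGD is the case $\lambda=\kappa=0$.
With $V(\theta)=-\E\{y\,\sigma_*(x;\theta)\}$ and
$U(\theta,\theta')=\E\{\sigma_*(x;\theta)\sigma_*(x;\theta')\}$, the continuum model, called
\emph{distributional dynamics}, reads
\begin{equation}\label{eq:PDE}
\begin{aligned}
\partial_t\rho_t&=2\xi(t)\,\nabla\cdot\big(\rho_t\nabla\Psi_\lambda(\theta;\rho_t)\big)
+\kappa\,\xi(t)\,\Delta\rho_t,\\
\Psi_\lambda(\theta;\rho)&=V(\theta)+\int U(\theta,\theta')\,\rho(\de\theta')+\frac\lambda2|\theta|^2 .
\end{aligned}
\end{equation}

The main theorem of Mei, Montanari and Nguyen \cite[Theorem 3]{MMN18} is a non-asymptotic bound on
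the difference between $\hrho_k$ and $\rho_{k\eps}$. All their convergence results for SGD pass
through it. Related limit theorems were obtained in \cite{CB18,RV18,SS20}. The proof in \cite{MMN18}
uses Sznitman's coupling \cite{Szn91} and bounds the largest deviation of any neuron from its
continuous-time counterpart. Mei, Misiakiewicz and Montanari \cite{MMM19} removed the requirement
$N\gg D$ by interpolating through three auxiliary dynamics. Other quantitative arguments ask for more
regularity. The mean square bounds of \cite{DDFS20} concern a continuous-time model of SGD with a
three times differentiable activation. The time-uniform bounds of \cite{GNS26} require a large ridge
penalty and a gradient that is bounded and Lipschitz for each example.

Here we prove the whole of \cite[Theorem 3]{MMN18} in about two pages. The contribution is the
arrangement of the argument; its ingredients all have precedents. The coupling is a discrete version
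of Sznitman's, and discrete-time mean field dynamics serve as comparison objects in
\cite{AKSG19,ABM22}. The $L^2$ distance between predictors is the maximum mean discrepancy with
kernel $U$. It is used to study such dynamics in \cite{AKSG19,CRBV20,GB26}, and its $N^{-1/2}$
sampling rate is the Maurey--Barron argument \cite{Bar93}. Concentration in Hilbert spaces is applied
to mean field networks in \cite{NP20}, and bounded differences in \cite{MMM19}. The Gaussian integral
that we use for the gradient noise appears in the appendix of \cite{MMN18}.

\subsection{An informal overview}

The mean force on a neuron at $\theta$, when the population is $\rho$, is
\begin{equation}\label{eq:G}
G(\theta;\rho):=-2\nabla\Psi_\lambda(\theta;\rho)
=-2\lambda\theta+2\,\E\big\{(y-\hy(x;\rho))\nabla_\theta\sigma_*(x;\theta)\big\}.
\end{equation}
A propagation of chaos argument has to show that this force changes little when $\rho$ is replaced
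by an empirical measure. In \cite{MMN18} this is done at each neuron separately. One then faces $N$
random vectors in $\reals^D$, each evaluated at a point that itself depends on the sample.

However, $\rho$ enters \eqref{eq:G} only through the function $\hy(\,\cdot\,;\rho)$. By
Cauchy--Schwarz,
\[
\sup_\theta|G(\theta;\mu)-G(\theta;\nu)|\le K\,\|\hy(\,\cdot\,;\mu)-\hy(\,\cdot\,;\nu)\|_{L^2(\prob)} .
\]
Thus a single number controls the force everywhere, and it controls the risk as well. For an i.i.d.\
sample, this number is the norm of an average of bounded, centered, independent vectors in a Hilbert
space. It is of order $N^{-1/2}$ in any dimension. A test function is handled at the same time by
adding one coordinate to the Hilbert space.

The second choice is to compare SGD with independent \emph{Euler} chains that feel the force
$G(\,\cdot\,;\rho_{k\eps})$ and reuse the vectors $g_i^k$. The injected noise then cancels exactly.
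Continuous time enters only through the distance between the \emph{law} of one chain and
$\rho_{k\eps}$. This distance is not random, so a first moment estimate is enough.

\section{An example}

The assumptions below place the smoothness on the averages $V$ and $U$, rather than on individual
examples. The Gaussian classification problem of \cite{MMN18} shows why this matters. There $y$ is a
uniform sign, $x\sim\normal(0,(1+y\Delta)^2I_d)$ with $\Delta\in(0,1)$, and
$\sigma_*(x;\theta)=\sigma(\ip{\theta}{x})$ for a piecewise linear sigmoid $\sigma$ that is constant
near the origin. The gradient $\sigma'(\ip{\theta}{x})\,x$ is discontinuous in $\theta$, and its norm
can be of order $\sqrt d$. Arguments that treat one SGD step as a Lipschitz map therefore do not apply.

Nevertheless, conditions {\sf A2} and {\sf A3} hold with constants independent of $d$, as verified in
\cite{MMN18}. Fix a time horizon, an accuracy and a confidence level. Theorem~\ref{thm:main} shows
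that \eqref{eq:PDE} predicts the risk of plain SGD once $N\ge C_0$ and $\eps\le 1/(C_0d)$, with $C_0$
independent of $d$. No relation between $N$ and $\eps$ is needed. This example plays no role in the
proof.

\section{General results}

Throughout, $0<\eps\le1$, $0\le\lambda\le1$ and $0\le\kappa\le2$. We assume the following.
\begin{itemize}
\item[{\sf A0.}] $\lambda\int|\theta|\,\rho_0(\de\theta)\le K_0\sqrt D$. If $\lambda=0$, then
$\rho_0$ is arbitrary.
\item[{\sf A1.}] The function $\xi:\reals_{\ge0}\to\reals_{\ge0}$ satisfies
$\|\xi\|_\infty,\|\xi\|_{\rm Lip}\le K_1$.
\item[{\sf A2.}] $|y|\le K_2$ and $\|\sigma_*\|_\infty\le K_2$. For each $\theta$, the gradient
$\nabla_\theta\sigma_*(x;\theta)$ exists almost surely and is sub-Gaussian:
$\E\exp\{\ip{u}{\nabla_\theta\sigma_*(x;\theta)}^2/K_2^2\}\le2$ for all unit vectors $u$.
\item[{\sf A3.}] The maps $\theta\mapsto\nabla V(\theta)$ and
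$(\theta,\theta')\mapsto\nabla_\theta U(\theta,\theta')$ are bounded by $K_3$ and $K_3$-Lipschitz.
\end{itemize}
Under these conditions, \eqref{eq:PDE} has a unique weak solution $(\rho_t)_{t\ge0}$ starting from
$\rho_0$. This is standard, and Appendix~\ref{app:PDE} recalls the definition and the proof.

\begin{theorem}\label{thm:main}
Assume {\sf A0}--{\sf A3}. Put $L_\eps=1$ if $\lambda=\kappa=0$, and
$L_\eps=\sqrt{1+\log(1/\eps)}$ otherwise.

\smallskip\noindent
$(a)$ There is a constant $C$, depending only on $K_0,\dots,K_3$, with the following property. Let
$T,z\ge0$, and let $f:\reals^D\to\reals$ satisfy $\|f\|_\infty,\|f\|_{\rm Lip}\le1$. With probability
at least $1-e^{-z^2}$, for all integers $0\le k\le T/\eps$,
\begin{equation}\label{eq:main}
\Big|\frac1N\sum_{i=1}^Nf(\theta_i^k)-\int f\,\de\rho_{k\eps}\Big|
+\big|R_N(\theta^k)-R(\rho_{k\eps})\big|
\le Ce^{CT}\Big[\frac{L_\eps+z}{\sqrt N}+\sqrt\eps\,\big(\sqrt D+z\big)\Big].
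\end{equation}
$(b)$ Let $N\to\infty$ and $\eps=\eps_N$, with $\eps\log N\to0$ and $L_\eps^2/N\to0$. Then for each
$t\ge0$, almost surely, $\hrho_{\lfloor t/\eps\rfloor}$ converges weakly to $\rho_t$.
\end{theorem}

This contains \cite[Theorem 3]{MMN18}, for both plain and noisy SGD. The error term there is
\[
\mathsf{err}_{N,D}(z)=\sqrt{1/N\vee\eps}\,\Big[\sqrt{D+\log(N/\eps)}+z\Big],
\]
and the bracket in \eqref{eq:main} is at most $2\,\mathsf{err}_{N,D}(z)$. The conditions imposed there
for almost sure convergence, $N/\log(N/\eps)\to\infty$ and $\eps\log(N/\eps)\to0$, imply those of
part $(b)$. For noisy SGD, \cite{MMN18} takes $\rho_0$ to be $K_0$-sub-Gaussian. Each coordinate then
has second moment at most $K_0^2$, which gives {\sf A0}.

\begin{remark}
In \cite{MMN18} the noise is parametrized by an inverse temperature $\beta\ge1$. The iteration
printed there has $\kappa=1/\beta$, while the PDE has $\kappa=2/\beta$. The two values must agree, as
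one sees by taking $\sigma_*=0$ and $\lambda=0$. The range $\kappa\le2$ covers either normalization.
\end{remark}

The proof is given in the supplementary information. Besides elementary martingale theory and It\^o
calculus, it uses only the two scalar inequalities stated in Appendix~\ref{app:conc}.

\section{Discussion and future directions}

Several steps of the original proof have no counterpart here. We do not prove concentration of the
force at each neuron, and we take no union bound over neurons. We need no tail bounds for the size or
the oscillations of diffusion paths. There are no separate arguments for the risk, for test functions,
or for the noisy case. Compared with \cite{MMM19}, we use neither the interacting gradient flow nor
full gradient descent: SGD is the only interacting system in the proof.

For plain SGD, \eqref{eq:main} is the risk bound of \cite[Theorem 1(A)]{MMM19} with both occurrences
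of $\log N$ removed. That paper also treats unbounded output weights, which are outside our scope. Its
noisy bound uses a different scaling in $D$, and we do not claim to improve on it.

Two questions remain. $(i)$~In the noisy case the factor $L_\eps$ comes from a union bound over time,
and we have not determined its best replacement. $(ii)$~The factor $e^{CT}$ is the same as in
\cite{MMN18}. It can be avoided under additional structure \cite{GNS26,GB26}, and it would be useful to
know whether those results survive under the weak regularity of {\sf A2} and {\sf A3}.

\newpage
\section*{\hfil Supplementary information\hfil}

\section{Notations}

\begin{itemize}
\item $|\cdot|$ is the Euclidean norm. The letter $K$ stands for a positive constant that depends only
on $K_0,\dots,K_3$ and may change between occurrences. Powers of $T$ are absorbed into $Ke^{KT}$.
\item We fix $f,T,z$ as in Theorem~\ref{thm:main}, and write $n=\lfloor T/\eps\rfloor$ and
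$[t]=\eps\lfloor t/\eps\rfloor$.
\item The \emph{discrete Gronwall inequality} is the following fact, immediate by induction. If $c\ge0$
and $a_k\le c+K\eps\sum_{\ell<k}a_\ell$ for $0\le k\le n$, then $a_k\le c(1+K\eps)^k\le ce^{KT}$.
\end{itemize}

\section{General results: Statics}

Map each neuron into the Hilbert space $\cH=L^2(\prob)\oplus\reals$ by
$\Phi(\theta)=(\sigma_*(\,\cdot\,;\theta),f(\theta))$. For probability measures $\mu,\nu$ on
$\reals^D$, define the pseudometric
\[
\dist(\mu,\nu)=\Big\|\int\Phi\,\de(\mu-\nu)\Big\|_\cH
=\Big(\E\big\{(\hy(x;\mu)-\hy(x;\nu))^2\big\}+\Big|\int f\,\de(\mu-\nu)\Big|^2\Big)^{1/2}.
\]

\begin{lemma}\label{lem:static}
The map $\Phi$ is bounded by $K$ and $K$-Lipschitz, and the identity \eqref{eq:G} holds. Moreover, for
all random vectors $X,X'$, points $\theta,\theta'$ and probability measures $\mu,\nu$,
\begin{align}
\dist(\Law(X),\Law(X'))&\le K\,\E|X-X'|,\label{eq:couple}\\
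|G(\theta;\mu)-G(\theta';\nu)|&\le K|\theta-\theta'|+K\,\dist(\mu,\nu),\label{eq:Glip}\\
|R(\mu)-R(\nu)|&\le K\,\dist(\mu,\nu).\label{eq:Rlip}
\end{align}
\end{lemma}

\begin{proof}
Boundedness follows from {\sf A2}. By {\sf A3}, the function $h=U(\,\cdot\,,\theta)-U(\,\cdot\,,\theta')$
has $|\nabla h|\le K_3|\theta-\theta'|$ everywhere. Hence
\[
\E\big\{(\sigma_*(x;\theta)-\sigma_*(x;\theta'))^2\big\}=h(\theta)-h(\theta')\le K_3|\theta-\theta'|^2 .
\]
So $\Phi$ is Lipschitz, and \eqref{eq:couple} follows because its left side is
$\|\E\{\Phi(X)-\Phi(X')\}\|_\cH$. The display also shows that the difference quotients of $\sigma_*$
are bounded in $L^2(\prob)$, hence uniformly integrable. We may therefore differentiate
$\Psi_0(\theta;\rho)=-\E\{(y-\hy(x;\rho))\sigma_*(x;\theta)\}$ under the expectation, which gives
\eqref{eq:G}.

By {\sf A3}, $G$ is $K$-Lipschitz in $\theta$. For a unit vector $u$, Cauchy--Schwarz and {\sf A2} give
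\[
\ip{u}{G(\theta;\mu)-G(\theta;\nu)}
=2\,\E\big\{(\hy(x;\nu)-\hy(x;\mu))\,\ip{u}{\nabla_\theta\sigma_*(x;\theta)}\big\}
\le2K_2\,\dist(\mu,\nu).
\]
This proves \eqref{eq:Glip}. Finally, \eqref{eq:Rlip} holds because $a\mapsto(y-a)^2$ is
$4K_2$-Lipschitz on $[-K_2,K_2]$.
\end{proof}

\section{General results: Dynamics}

\subsection{Proof of Theorem \ref{thm:main}: Reduction to three errors}

Let $\cF_k$ be generated by the initialization and by the examples and noise vectors of index less
than $k$. Let $Z_i^k$ be the vector $2(y_k-\hy(x_k;\hrho_k))\nabla_\theta\sigma_*(x_k;\theta_i^k)$
minus its conditional mean given $\cF_k$. By \eqref{eq:G}, SGD is the first of the two recursions
below. The second, started at $\ot_i^0=\theta_i^0$, defines the comparison particles:
\begin{align}
\theta_i^{k+1}&=\theta_i^k+s_k\,G(\theta_i^k;\hrho_k)+\sqrt{2\kappa s_k}\,g_i^k+s_kZ_i^k,\label{eq:rec1}\\
\ot_i^{k+1}&=\ot_i^k+s_k\,G(\ot_i^k;\rho_{k\eps})+\sqrt{2\kappa s_k}\,g_i^k.\label{eq:rec2}
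\end{align}
Since $(\rho_t)$ is deterministic, the $N$ trajectories $(\ot_i^k)_{k\ge0}$ are i.i.d. Put
\[
\nu_k=\Law(\ot_1^k),\qquad \hnu_k=\frac1N\sum_{i=1}^N\delta_{\ot_i^k},\qquad
M_i^k=\sum_{\ell<k}s_\ell Z_i^\ell .
\]
The errors due to gradient noise, to sampling and to time discretization are
\[
\Eg=\max_{k\le n}\frac1N\sum_{i=1}^N|M_i^k|,\qquad
\Es=\max_{k\le n}\dist(\hnu_k,\nu_k),\qquad
\Ed=\max_{k\le n}\dist(\nu_k,\rho_{k\eps}).
\]

\begin{lemma}\label{lem:key}
Almost surely, $\displaystyle\max_{k\le n}\dist(\hrho_k,\rho_{k\eps})\le Ke^{KT}(\Eg+\Es+\Ed)$.
\end{lemma}

\begin{proof}
Let $a_k=N^{-1}\sum_i|\theta_i^k-\ot_i^k|$. Applying \eqref{eq:couple} to a uniformly chosen index
gives $\dist(\hrho_k,\hnu_k)\le Ka_k$. By the triangle inequality,
\begin{equation}\label{eq:triangle}
\dist(\hrho_k,\rho_{k\eps})\le Ka_k+\Es+\Ed .
\end{equation}
Subtract \eqref{eq:rec2} from \eqref{eq:rec1}, sum over time, take norms and average over $i$. By
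\eqref{eq:Glip} and \eqref{eq:triangle},
\[
a_k\le\Eg+K\eps\sum_{\ell<k}\big(a_\ell+\dist(\hrho_\ell,\rho_{\ell\eps})\big)
\le\Eg+KT(\Es+\Ed)+K\eps\sum_{\ell<k}a_\ell .
\]
Apply the discrete Gronwall inequality and substitute in \eqref{eq:triangle}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: Bounds on the three errors}

\begin{lemma}\label{lem:grad}
With probability at least $1-\frac12e^{-z^2}$, we have $\Eg\le K\sqrt{(1+T)\eps}\,(\sqrt D+z)$.
\end{lemma}

\begin{proof}
Since $|y_k-\hy(x_k;\hrho_k)|\le2K_2$, condition {\sf A2} and \eqref{eq:subg} give
$\E\{e^{\ip{u}{Z_i^k}}\,|\,\cF_k\}\le e^{K|u|^2}$ for all $u\in\reals^D$. By successive conditioning,
$\E e^{\ip{u}{M_i^k}}\le e^{v|u|^2/2}$ for $k\le n$, where $v=K(1+T)\eps$. With an independent
$g\sim\normal(0,I_D)$,
\[
\E\,e^{|M_i^k|^2/(4v)}=\E\,e^{\ip{g}{M_i^k}/\sqrt{2v}}\le\E\,e^{|g|^2/4}=2^{D/2}.
\]
By convexity, $S_k=N^{-1}\sum_ie^{|M_i^k|^2/(4v)}$ is a submartingale, and
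$e^{\Eg^2/(4v)}\le\max_{k\le n}S_k$. Neither fact requires independence between neurons. Doob's
maximal inequality yields
\[
\prob\big(\Eg^2>4v(2D+z^2)\big)\le2^{D/2}e^{-2D-z^2}\le\tfrac12e^{-z^2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:samp}
With probability at least $1-\frac12e^{-z^2}$, we have $\Es\le K(1+T)(L_\eps+z)/\sqrt N$.
\end{lemma}

\begin{proof}
We have $\dist(\hnu_k,\nu_k)=\|A_k\|_\cH$, where $A_k=N^{-1}\sum_i\{\Phi(\ot_i^k)-\E\Phi(\ot_i^k)\}$.
The summands are independent, centered and bounded, so $\E\|A_k\|_\cH^2\le K/N$. Replacing one
trajectory changes $\|A_k\|_\cH$ by at most $K/N$. By \eqref{eq:mcd},
\[
\prob\big(\|A_k\|_\cH>K(1+u)/\sqrt N\big)\le e^{-u^2},\qquad u\ge0 .
\]
Take $u^2=z^2+\log(2(n+1))$ and sum over $0\le k\le n$. Since $n+1\le(1+T)/\eps$, this proves the
claim with $L_\eps=\sqrt{1+\log(1/\eps)}$, which already suffices for \cite[Theorem 3]{MMN18}.

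It remains to remove the logarithm when $\lambda=\kappa=0$. In that case
$|\ot_i^{k+1}-\ot_i^k|\le K\eps$. As $\Phi$ is Lipschitz, the same variance computation gives
$\E\|A_{k+1}-A_k\|_\cH\le K\eps/\sqrt N$. Summing the increments, $\E\,\Es\le K(1+T)/\sqrt N$. Now
apply \eqref{eq:mcd} directly to $\Es$, which also has differences bounded by $K/N$, with
$u^2=z^2+\log2$.
\end{proof}

The last estimate is the usual error bound for the Euler scheme. We prove it in order to track the
dimension. Recall from Appendix~\ref{app:PDE} that $\rho_t$ is the law of the solution of
\begin{equation}\label{eq:SDE}
\de X_t=\xi(t)\,G(X_t;\rho_t)\,\de t+\sqrt{2\kappa\xi(t)}\,\de W_t,\qquad X_0\sim\rho_0,
\end{equation}
where $W$ is a standard Brownian motion independent of $X_0$.

\begin{lemma}\label{lem:disc}
We have $\Ed\le Ke^{KT}\sqrt{\eps D}$.
\end{lemma}

\begin{proof}
Let $B_t=G(X_t;\rho_t)$. Then $\E|B_t|$ is bounded on $[0,T]$, because either $\lambda=0$ and $G$ is
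bounded, or $X_0$ is integrable and $G$ grows at most linearly. By \eqref{eq:Glip}, \eqref{eq:couple}
and \eqref{eq:SDE}, for $s\le t\le T$,
\[
\E|B_t-B_s|\le K\,\E|X_t-X_s|\le K\int_s^t\E|B_r|\,\de r+K\sqrt{D(t-s)} .
\]
First take $s=0$. Since $\E|B_0|\le K\sqrt D$ by {\sf A0} and {\sf A3}, Gronwall's inequality gives
$\E|B_t|\le Ke^{KT}\sqrt D$. Then take $s=[t]$, to get $\E|B_t-B_{[t]}|\le Ke^{KT}\sqrt{\eps D}$.

Realize one chain $(\ot^k)$ from \eqref{eq:rec2} with $\ot^0=X_0$ and
$g^k=(W_{(k+1)\eps}-W_{k\eps})/\sqrt\eps$. Then
\begin{align*}
X_{k\eps}-\ot^k={}&\sum_{\ell<k}s_\ell\big(G(X_{\ell\eps};\rho_{\ell\eps})-G(\ot^\ell;\rho_{\ell\eps})\big)
+\int_0^{k\eps}\big(\xi(t)B_t-\xi([t])B_{[t]}\big)\,\de t\\
&+\sqrt{2\kappa}\int_0^{k\eps}\big(\sqrt{\xi(t)}-\sqrt{\xi([t])}\big)\,\de W_t .
\end{align*}
By {\sf A1} and the two bounds on $B$, the first integral has expected norm at most
$Ke^{KT}\sqrt{\eps D}$. The second has mean square at most $K_1TD\eps$, by It\^o's isometry and
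$(\sqrt a-\sqrt b)^2\le|a-b|$. Thus $b_k=\E|X_{k\eps}-\ot^k|$ satisfies
$b_k\le Ke^{KT}\sqrt{\eps D}+K\eps\sum_{\ell<k}b_\ell$. The discrete Gronwall inequality and
\eqref{eq:couple} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:Rlip} and the definition of $\dist$, the left side of \eqref{eq:main} is at most
$K\,\dist(\hrho_k,\rho_{k\eps})$. Inserting Lemmas~\ref{lem:grad}--\ref{lem:disc} into
Lemma~\ref{lem:key} proves $(a)$.

For $(b)$, apply $(a)$ with $T=t$ and $z=\sqrt{2\log N}$. The bound tends to zero, and the failure
probabilities $N^{-2}$ are summable. By the Borel--Cantelli lemma and the weak continuity of
$(\rho_t)$, for each $f$ we have $\int f\,\de\hrho_{\lfloor t/\eps\rfloor}\to\int f\,\de\rho_t$ almost
surely. Countably many such $f$ determine weak convergence on $\reals^D$, and the claim follows.
\end{proof}

\appendix

\section{Concentration inequalities}\label{app:conc}

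We used two classical facts. First, there is a universal constant $c$ such that any real random
variable $Y$ with $\E e^{Y^2/a^2}\le2$ satisfies
\begin{equation}\label{eq:subg}
\E\,e^{t(Y-\E Y)}\le e^{ca^2t^2},\qquad t\in\reals ;
\end{equation}
see \cite[Proposition 2.5.2 and Lemma 2.6.8]{Ver18}. Second, let $F$ be a function of $N$ independent
random elements that changes by at most $b/N$ when any one of them is changed. Then \cite{McD89}
\begin{equation}\label{eq:mcd}
\prob\big(F>\E F+bu/\sqrt N\big)\le e^{-2u^2},\qquad u\ge0 .
\end{equation}

\section{On weak solutions of the PDE}\label{app:PDE}

This appendix contains background that involves neither $N$ nor $\eps$. For it, \cite{MMN18} refers to
\cite{Szn91}; we include the standard arguments for completeness. A \emph{weak solution} of
\eqref{eq:PDE} is a weakly continuous curve of probability measures such that, for all
$\varphi\in C_c^\infty(\reals^D)$ and $t\ge0$,
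\begin{equation}\label{eq:weak}
\int\varphi\,\de\rho_t-\int\varphi\,\de\rho_0
=\int_0^t\!\!\int\big(\ip{b_s}{\nabla\varphi}+\kappa\xi(s)\Delta\varphi\big)\,\de\rho_s\,\de s,
\qquad b_s=\xi(s)\,G(\,\cdot\,;\rho_s).
\end{equation}

\paragraph{Every weak solution is the law of \eqref{eq:SDE}.}
Regard $b$ as given. It is continuous in time and $K$-Lipschitz in space, so \eqref{eq:SDE} has a
unique strong solution. By It\^o's formula, its law solves the linear equation \eqref{eq:weak}. It
suffices to show that this linear equation determines $\rho_t$.

Let $b^\delta$ be a spatial mollification of $b$ at scale $\delta$, so that $|b-b^\delta|\le K\delta$.
Fix $t$ and $\varphi$. Let $u_s(\theta)$ be the expectation of $\varphi$ at time $t$ for the diffusion
with drift $b^\delta$ started from $\theta$ at time $s$. Then $u$ is bounded and $C^{1,2}$, and it solves
Kolmogorov's backward equation $\partial_su+\ip{b^\delta}{\nabla u}+\kappa\xi\Delta u=0$. No ellipticity
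is needed for this \cite[Chapter 5]{Fri75}. By Gronwall's inequality,
$|\nabla u|\le e^{Kt}\|\nabla\varphi\|_\infty$.

By approximation, \eqref{eq:weak} extends, with the extra term $\partial_s\varphi$, to $C^{1,2}$ test
functions with compact support in space. Use $\chi(\theta/r)u_s(\theta)$, where $\chi\in C_c^\infty$
equals $1$ on the unit ball. The terms containing derivatives of $\chi$ vanish for $|\theta|<r$. They are
bounded uniformly in $r\ge1$, since $|b_s(\theta)|\le K(1+|\theta|)$. Letting $r\to\infty$ gives
\[
\Big|\int\varphi\,\de\rho_t-\int u_0\,\de\rho_0\Big|
=\Big|\int_0^t\!\!\int\ip{b_s-b_s^\delta}{\nabla u_s}\,\de\rho_s\,\de s\Big|
\le K\delta\,te^{Kt}\|\nabla\varphi\|_\infty .
\]
This holds, with the same $u$, for any solution of the linear equation that starts from $\rho_0$.
Letting $\delta\to0$ shows that any two such solutions agree.

\paragraph{Existence and uniqueness.}
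For a continuous adapted process $Y$, define
\[
(\Gamma Y)_t=X_0+\int_0^t\xi(s)\,G(Y_s;\Law(Y_s))\,\de s+\int_0^t\sqrt{2\kappa\xi(s)}\,\de W_s .
\]
By \eqref{eq:couple} and \eqref{eq:Glip},
\[
\E\sup_{s\le t}|(\Gamma Y)_s-(\Gamma Y')_s|\le K\int_0^t\E|Y_s-Y_s'|\,\de s .
\]
By {\sf A0}, $\Gamma$ preserves the class of processes with $\E\sup_{s\le t}|Y_s-X_0|<\infty$ for all
$t$. Picard iteration therefore gives a unique fixed point in this class. Its law is a weak solution,
by It\^o's formula. Conversely, for any weak solution the process \eqref{eq:SDE} lies in this class,
and it is a fixed point by the preceding argument. Hence the weak solution is unique.

\end{document}
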